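# The Worst-Case Variance of Optimally Weighted Importance Sampling for Power Grid Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian fluctuations of renewable generation, the failure event of a direct current power grid is a union of $J$ half-spaces in dimension $d$. Its probability can be estimated by sampling from a mixture of the laws conditioned on each half-space, and adaptive methods tune the mixture weights to minimize the variance. We ask how large the variance can be once the weights are optimal, and determine the answer up to absolute constants. The worst relative second moment is bounded for $d\le2$, has order $\log J$ for $d=3$, and has order $J^{(d-3)/(d-1)}/\min(d,\log J)$ for $d\ge4$. The upper bounds hold for every failure probability up to $1/2$, and the lower bounds hold for arbitrarily rare failures. Optimal weights therefore improve the known guarantee of order $J$ in every dimension, but in high dimension only by a factor $\log J$. The main tool is a sharp inequality for deleting one facet of a polytope in Gaussian space.

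## I. Introduction

Wind and solar generation make power injections random, so operators need the probability that some operating limit is exceeded. This probability is usually too small for plain Monte-Carlo. There are also thousands of limits, and they tend to be violated together.

Several approaches are available. Analytic bounds [1] are fast but conservative. Directional sampling [2] is accurate in low dimension, but can badly underestimate the risk in high dimension [3]. The ALOE sampler of Owen, Maximov and Chertkov [3], which descends from [4], [5], picks a constraint in proportion to its violation probability and samples conditionally on that violation. With $J$ constraints, its relative variance is at most $(J+J^{-1}-2)/4$.

The variance of a mixture sampler is convex in the weights [6]. Lukashevich and Maximov [7] use this to tune the weights of ALOE by mirror descent. Their bound after $N$ samples is $V^*/N$ plus a term of order $N^{-3/2}$, where $V^*$ is the variance under the best weights. They analyze the second term and leave $V^*$ unevaluated. To our knowledge, the best general bound on $V^*$ is still the linear one inherited from [3]. For arbitrary events that order cannot be improved, so any gain must come from the geometry of half-spaces.

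This paper determines the gain. Let $\Pi$ be the failure probability. Let $R(J,d)$ be the supremum of $1+V^*/\Pi^2$ over all systems with at most $J$ constraints, $d$ Gaussian sources of fluctuation, and $\Pi\le1/2$. We prove that for all $J\ge2$, with absolute constants,

$$
R(J,d)\asymp
\begin{cases}
1, & d\le 2,\\
\log J, & d=3,\\[2pt]
\dfrac{J^{(d-3)/(d-1)}}{\min(d,\log J)}, & d\ge4.
\end{cases}\tag{1}
$$

In particular, $\sup_dR(J,d)\asymp J/\log J$. The condition $\Pi\le1/2$ excludes only cases where plain Monte-Carlo has relative variance below one.

For $d\ge4$ we show that some constraint can always be deleted at small cost. The closest earlier result is due to Reisner, Schütt and Werner [8]: once $J$ is exponential in $d$, some facet of a polytope can be dropped with relative change of volume at most $C(d)J^{-(d+1)/(d-1)}$. Our inequality is Gaussian and is relative to the possibly tiny measure of the complement. It holds for all $J$ and has the sharp dependence on $d$. Gaussian sparsification theorems [9], [10] are also related, but they control additive error and may move the facets. For $d\le3$ we adapt Dudley's construction of approximating polytopes [11].

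Section II states the problem and fixes notation. Section III proves the upper bounds. Section IV constructs matching worst cases, and Section V concludes.

## II. Background and Problem Setup

In the direct current (DC) model, the limits on generation and phase angles are linear inequalities in the power injections [7]. Suppose the injections are Gaussian with covariance of rank $d$. After discarding deterministic constraints and changing coordinates, we have $p\sim\mathcal N(0,I_d)$ and violation events

$$H_i=\{p:\ p^\top\omega_i>\tau_i\},\qquad |\omega_i|=1,\quad 1\le i\le J.$$

Put $H=\bigcup_iH_i$, $\Pi=\mathbb P(H)$ and $\Pi_i=\mathbb P(H_i)$. The reliability polytope $P$ is the complement of $H$ and may be unbounded. If $\Pi\le1/2$, then all $\tau_i\ge0$.

Let $D_i$ be the law of $p$ given $H_i$. For positive weights $x$ summing to one, the mixture $\sum_ix_iD_i$ has density $q_x=\sum_ix_i1_{H_i}/\Pi_i$ relative to the nominal law. For a draw $p$ from the mixture, $1/q_x(p)$ is an unbiased estimate of $\Pi$. Its variance $V(x)$ satisfies

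$$V(x)+\Pi^2=\mathbb E\,[1_H/q_x],\tag{2}$$

where $\mathbb E$ refers to the nominal law. We write $V^*=\inf_xV(x)$ and $\rho=1+V^*/\Pi^2$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Table I collects the notation.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $n$ | $d-1$, the dimension of a facet |
| $\varphi_n$, $\phi$ | standard normal densities on $\mathbb R^n$ and $\mathbb R$ |
| $\Phi$, $\bar\Phi$ | standard normal cdf and tail |
| $h$ | hazard rate $\phi/\bar\Phi$ |
| $\beta_i$ | probability that constraint $i$ alone is violated |
| $\theta_{ij}$ | angle between $\omega_i$ and $\omega_j$ |
| $\lambda(t)$ | $t^{2/n}\min(n,1+\log t)$, for $t\ge1$ |

The hazard rate is increasing, and $\max\{t,(1+t)/3\}\le h(t)\le1+t$ for $t\ge0$. We also use four classical results.

- **Prékopa's theorem** [12]. If $K\subset\mathbb R^k\times\mathbb R^l$ is convex, the standard Gaussian measure of $\{y:(y,t)\in K\}$ is log-concave in $t$.
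- **Ehrhard's inequality** [13]. The composition of $\Phi^{-1}$ with the same function is concave where it is finite.
- **Gaussian isoperimetry** [14]. A convex set $F\subset\mathbb R^k$ of standard Gaussian measure $a$ satisfies $\int_{\partial F}\varphi_k\ge\phi(\Phi^{-1}(a))$. For $a\le1/2$, this is at least $ca\sqrt{\log(1/a)}$.
- **The Sobolev inequality** [15]. An integrable function $u$ on $\mathbb R^n$, $n\ge2$, has total variation at least $c\sqrt n\,\|u\|_{n/(n-1)}$.

## III. Bounds on the Optimal Variance

Sections III-A to III-C treat $d\ge4$. The idea is that a facet of small measure has a relatively long boundary. Since the total curvature of $P$ is limited, a typical facet must meet its neighbors at small angles. The region in which it alone is violated is then thin.

### A. Total Curvature

In this subsection and the next, assume that any three or fewer normals are linearly independent.

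Write a point of the $i$th hyperplane as $\tau_i\omega_i+y$, with $y\in\omega_i^\perp\cong\mathbb R^n$. On this hyperplane, constraint $j\neq i$ reads

$$y^\top e_{ij}\le(\tau_j-\tau_i\cos\theta_{ij})/\sin\theta_{ij}$$

for a unit vector $e_{ij}$. Let $F_i\subset\mathbb R^n$ be the facet defined by these inequalities, and let $F_{ij}$ be the part of it where the $j$th is tight. Define

$$\mu_i=\int_{F_i}\varphi_n,\qquad a_{ij}=\int_{F_{ij}}\varphi_n,$$

$$A_i=\sum_{j\ne i}\frac{a_{ij}}{\sin\theta_{ij}},\qquad \kappa_i=\phi(\tau_i)\sum_{j\ne i}a_{ij}\tan\frac{\theta_{ij}}2,$$

where integrals over $F_{ij}$ are $(n-1)$-dimensional.

For fixed $i$, no two vectors $e_{ij}$ are parallel. Hence $\mu_i$ is continuously differentiable in the thresholds, with

$$\frac{\partial\mu_i}{\partial\tau_j}=\frac{a_{ij}}{\sin\theta_{ij}}\quad(j\ne i),\qquad \frac{\partial\mu_i}{\partial\tau_i}=-\sum_{j\ne i}a_{ij}\cot\theta_{ij}.\tag{3}$$

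Let $G(t)$ be the probability that all constraints hold after every threshold is raised by $t$. Since $1/\sin\theta-\cot\theta=\tan(\theta/2)$,

$$G'(0)=\sum_i\phi(\tau_i)\mu_i,\qquad G''(0)=\sum_i\kappa_i-\sum_i\tau_i\phi(\tau_i)\mu_i.\tag{4}$$

**Lemma 1.** *Suppose that $0<\tau_i\le\tau$ for all $i$, that $1-\Pi\ge1/8$, and that $\Pi\le\bar\Phi(\tau)/\alpha$ for some $\alpha\in(0,1]$. Put $\Lambda=1+\log(1/\alpha)$. Then*

*(a) $\sum_i\mu_i\le1/\alpha$;*

*(b) $1-G(-t)\le\bar\Phi(\tau-t)/\alpha$ for $t\ge0$;*

*(c) $\sum_i\kappa_i\le C\Lambda\Pi$.*

*Proof.* As in Nazarov's argument [16], consider the prisms $\{z\omega_i+y:z>\tau_i,\ y\in F_i\}\subset H$. They are disjoint, because a point of the $i$th prism lies in direction $\omega_i$ from its nearest point in $P$. Thus $\sum_i\mu_i\Pi_i\le\Pi$, which gives (a).

By (4), it also gives $G'(0)\le h(\tau)\Pi$. The same argument with shifted thresholds gives $G'(t)\le h(\tau+t)(1-G(t))$ for all real $t$. So $(1-G(t))/\bar\Phi(\tau+t)$ is nondecreasing, which gives (b).

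For (c), let $\psi$ and $\psi'$ be the value and derivative of $\Phi^{-1}\circ G$ at zero. Then $\Pi=\bar\Phi(\psi)$, $\psi\le\tau$, and

$$\int_\psi^\tau h(t)\,dt=\log\frac{\Pi}{\bar\Phi(\tau)}\le\log\frac1\alpha.\tag{5}$$

Since $G'(0)$ is the Gaussian surface area of $P$, isoperimetry gives $\psi'\ge1$. By (4), $\sum_i\kappa_i\le G''(0)+\tau G'(0)$.

Suppose $\psi\ge\tau/2$. Ehrhard's inequality gives $G''(0)\le-\psi\psi'^2\phi(\psi)$. The function $z\mapsto z(\tau-\psi z)$ decreases on $[1,\infty)$. Therefore, by (5),

$$\sum_i\kappa_i\le\phi(\psi)\,\psi'(\tau-\psi\psi')\le\Pi\,h(\psi)(\tau-\psi)\le\Pi\log\frac1\alpha.$$

Suppose instead $\psi<\tau/2$. Then (5) gives $3\tau^2/8\le\Lambda$. Log-concavity gives $G''(0)\le G'(0)^2/G(0)\le8G'(0)^2$. Hence $\sum_i\kappa_i\le C(1+\tau)^2\Pi\le C\Lambda\Pi$. ∎

The bound in (c) has no separate factor of $\tau$. This is what makes the final result uniform in the rarity of failure.

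### B. A Single Facet

We first bound $\beta_i$ in terms of the facet $F_i$.

**Lemma 2.** *In the setting of Lemma 1, suppose that $\Pi=\bar\Phi(\tau)/\alpha\le1/2$. If $0<\mu_i<1/8$, then*

$$\beta_i\le C\Lambda\,\phi(\tau_i)\,\mu_i^2/A_i.$$

*Proof.* We first find $\delta>0$ such that

$$G(-\delta)\ge1/4,\qquad(\tau+2)/\delta\le C\Lambda.$$

If $\tau^2\ge8\Lambda$, take $\delta=\tau/2$. Then $\bar\Phi(\tau-\delta)\le\frac12e^{-\tau^2/8}\le\alpha/2$. Otherwise take $\delta=0.4/(1+\tau)$. Then $\bar\Phi(\tau-\delta)\le e^{0.4}\bar\Phi(\tau)\le3\alpha/4$. In both cases Lemma 1(b) gives $G(-\delta)\ge1/4$.

Let $M(t,s)$ be the value of $\mu_i$ after $\tau_i$ is raised by $t$ and all other thresholds by $s$. By Prékopa's theorem, $\log M$ lies below its tangent plane at the origin. By (3), for some real $r$,

$$M(t,s)\le\mu_i\exp(-rt+sA_i/\mu_i).\tag{6}$$

Here $A_i>0$, because $0<\mu_i<1$. Next,

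$$\frac14\le G(-\delta)\le\int_{-\infty}^0\phi(\tau_i+t)\,M(t,-\delta)\,dt.$$

The range $\tau_i+t<-2$ contributes less than $1/8$. So some $t\in[-\tau-2,0]$ has $M(t,-\delta)\ge1/8>\mu_i$. By (6), this forces

$$r\ge\frac{\delta A_i}{(\tau+2)\mu_i}.$$

Using (6) again, $\beta_i=\int_0^\infty\phi(\tau_i+t)M(t,0)\,dt\le\phi(\tau_i)\mu_i/r$, as required. ∎

The next lemma combines Gaussian and Euclidean isoperimetry. The weight $w(y)=e^{|y|^2/(n+2)}$ accounts for facets that lie far out in the Gaussian tail.

**Lemma 3.** *Let $F\subset\mathbb R^n$ be a convex polytope with $0<m:=\int_Fw\varphi_n\le1/8$. Then*

$$\Big(\int_{\partial F}w^{1/2}\varphi_n\Big)^2\ge c\,\lambda(1/m)\Big(\int_F\varphi_n\Big)^2.$$

*Proof.* Put $u=w^{1/2}\varphi_n$ and $B=\int_{\partial F}u$. The function $u$ is $\sigma^n$ times the density of $Y\sim\mathcal N(0,\sigma^2I_n)$, where $\sigma^2=(n+2)/(n+1)$. Write $\mathbb P(Y\in F)=e^{-L}$. Since $\sigma\ge1$ and $w\ge1$, we have $L\ge\log(1/m)$. Gaussian isoperimetry gives

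$$B\ge c\sqrt L\int_Fu.$$

Since $\mathbb Ee^{|Y|^2/(4\sigma^2)}=2^{n/2}$, Jensen's inequality gives $\mathbb E[|Y|^2\mid Y\in F]\le C(n+L)$. Also $|\nabla u(y)|\le|y|u(y)$. The total variation of $u1_F$ is therefore

$$B+\int_F|\nabla u|\le B+C\sqrt{n+L}\int_Fu\le CB\sqrt{1+n/L}.$$

By the Sobolev inequality,

$$B\ge c\sqrt{\min(n,L)}\;\|u1_F\|_{n/(n-1)}.$$

Finally, $w^{-n/2}=(2\pi)^{n/2}w\varphi_n$. Hölder's inequality, applied to $\varphi_n=u\,w^{-1/2}$, yields

$$\int_F\varphi_n\le\sqrt{2\pi}\;m^{1/n}\,\|u1_F\|_{n/(n-1)}.$$

The last two displays prove the lemma. ∎

### C. Deleting Constraints and Choosing Weights

Since $n\ge3$, the increasing function $\lambda$ satisfies

$$\lambda(st)\le s^{2/3}(1+\log s)\,\lambda(t),\qquad s,t\ge1.\tag{7}$$

**Theorem 1.** *Let $d\ge4$. Among any $J\geq 1$ half-spaces with $\Pi\le1/2$, there is one with*

$$\Pi_i\,\beta_i\le\frac{C\,\Pi^2}{J\lambda(J)}.$$

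*Proof.* **Step 1: comparable constraints.** Suppose all ratios $\Pi_i/\Pi_j$ are less than $2$. Put $\tau=\max_i\tau_i$, $\alpha=\bar\Phi(\tau)/\Pi$ and $\Lambda=1+\log(1/\alpha)$. We claim that

$$\min_i\beta_i\le\frac{C\Lambda^3\alpha^{-2/3}\,\Pi}{J\lambda(J)}.\tag{8}$$

Both sides are continuous in the constraints. By raising the thresholds slightly and perturbing the normals, we may assume the hypotheses of Section III-A, with $\Pi<1/2$.

We may also assume that all $\beta_i>0$. The polytope defined by the constraints other than $i$ then has interior points on both sides of the $i$th hyperplane, so $\mu_i>0$. If $\alpha J\le96$, then (8) follows from $\min_i\beta_i\le\Pi/J$ and (7). Assume therefore that $\alpha J>96$.

Let $\eta=\sqrt{n/(n+2)}$, so that $\varphi_n(\eta y)=w(y)\varphi_n(y)$ and $\eta^{n+1}\ge1/4$. Mark the quantities of the shrunken polytope $\eta P$ with tildes. Its thresholds satisfy $\eta\tau_i\ge\tau_i-(1-\eta)\tau$, so Lemma 1(b) gives

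$$\tilde\Pi\le\bar\Phi(\eta\tau)/\alpha.$$

A change of variables gives $1-\tilde\Pi\ge\eta^d(1-\Pi)\ge1/8$. Thus Lemma 1 applies to $\eta P$, with $\eta\tau$ in place of $\tau$ and the same $\alpha$.

Put $m_i=\int_{F_i}w\varphi_n$. Then

$$\tilde\mu_i=\eta^nm_i,\qquad\tilde a_{ij}=\eta^{n-1}\int_{F_{ij}}w\varphi_n.$$

By Markov's inequality, there is an index $i$ for which $m_i$ and $\tilde\kappa_i$ are both at most three times their averages. By Lemma 1(a) and (c),

$$\mu_i\le m_i\le\frac{12}{\alpha J}<\frac18,\qquad\tilde\kappa_i\le\frac{C\Lambda\,\bar\Phi(\eta\tau)}{\alpha J}.$$

Now apply Lemma 3, the Cauchy–Schwarz inequality, and $\sin\theta\le2\tan(\theta/2)$:

$$
\begin{aligned}
c\,\lambda\Big(\frac{\alpha J}{12}\Big)\mu_i^2
&\le\Big(\sum_{j\ne i}\int_{F_{ij}}w^{1/2}\varphi_n\Big)^2
\le A_i\sum_{j\ne i}\sin\theta_{ij}\int_{F_{ij}}w\varphi_n\\
&\le\frac{8A_i\tilde\kappa_i}{\phi(\eta\tau)}
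\le\frac{C\Lambda A_i}{\alpha J\,h(\eta\tau)}.
\end{aligned}
$$

Also $\phi(\tau_i)=h(\tau_i)\Pi_i\le2h(\tau)\alpha\Pi$ and $h(\tau)\le Ch(\eta\tau)$. Lemma 2 therefore gives

$$\beta_i\le\frac{C\Lambda^2\,\Pi}{J\lambda(\alpha J/12)}.$$

By (7) with $s=12/\alpha$, this implies (8).

**Step 2: general constraints.** For $k\ge1$, group the constraints with $2^{-k}<\Pi_i/\Pi\le2^{1-k}$. Since $\sum_k1/(2k^2)<1$, some group has $J'\ge J/(2k^2)$ members.

Deleting all other constraints can only increase each remaining $\beta_i$ and decrease $\Pi$. The resulting system satisfies the hypothesis of Step 1 with $\alpha\ge2^{-k}$. By (7), $J\lambda(J)\le Ck^4J'\lambda(J')$. So (8) gives a member of the group with

$$\Pi_i\beta_i\le Ck^72^{-k/3}\,\frac{\Pi^2}{J\lambda(J)}.$$

The factor $k^72^{-k/3}$ is bounded. ∎

Repeated deletion shows that one weight profile works for all systems. Only the order of the constraints depends on the system.

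**Theorem 2.** *Let $d\ge4$ and $\Pi\le1/2$. The constraints can be ordered so that the weights $x_k\propto(k\lambda(k))^{-1/2}$ satisfy*

$$V(x)+\Pi^2\le C\,\Pi^2J/\lambda(J).$$

*Proof.* For $k=J,\dots,1$, apply Theorem 1 to the $k$ remaining constraints, give the selected one the label $k$, and delete it. The sets $H_k\setminus\bigcup_{j<k}H_j$ partition $H$. Their probabilities $b_k$ satisfy $\Pi_kb_k\le C\Pi^2/(k\lambda(k))$.

Since $q_x\ge x_k/\Pi_k$ on $H_k$, equation (2) gives

$$V(x)+\Pi^2\le\sum_k\frac{\Pi_kb_k}{x_k}\le C\Pi^2\Big(\sum_{k\le J}(k\lambda(k))^{-1/2}\Big)^2.$$

By (7), the last sum is at most

$$(J\lambda(J))^{-1/2}\sum_{k\le J}\Big(\frac Jk\Big)^{5/6}\Big(1+\log\frac Jk\Big)^{1/2}\le C\sqrt{J/\lambda(J)}.\qquad∎$$

### D. The Low-Dimensional Case

The preceding proof credits each failure to one violated constraint. For $d\le3$ we need the contribution of all violated constraints.

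**Theorem 3.** *Let $\Pi\le1/2$. Then $\rho\le C$ if $d\le2$, and $\rho\le C(1+\log J)$ if $d=3$.*

*Proof.* By adding a coordinate if necessary, assume $n\in\{1,2\}$. For positive numbers $\xi_i$, put $S=\sum_i\xi_i1_{H_i}$. With $x_i\propto\xi_i\Pi_i$, equation (2) becomes

$$V(x)+\Pi^2=\mathbb E[S]\;\mathbb E[1_H/S].\tag{9}$$

**Step 1: clusters.** Put $T_k=1+\tau_k$. Choose a remaining constraint $k$ with the smallest threshold as a center. Remove its cluster, which consists of all remaining $i$ with $\theta_{ik}\le1/T_k$. Repeat until no constraint remains.

The circular cones of half-angle $1/(2T_k)$ around the normals of the centers are disjoint. Since $\tau_k+1/T_k\ge T_k/2$, the $k$th cone contains

$$\{z\omega_k+y:\ z>\tau_k+1/T_k,\ y\perp\omega_k,\ |y|\le1/4\}\subset H_k.$$

This set has probability at least $c\Pi_k$, because $n\le2$ and $\bar\Phi(\tau_k+1/T_k)\ge e^{-2}\Pi_k$. Hence

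$$\sum_{\text{centers }k}\Pi_k\le C\Pi.\tag{10}$$

**Step 2: weights within a cluster.** Fix a center $k$ and write $p=(\tau_k+t/T_k)\omega_k+y$ with $y\perp\omega_k$. Each member of the cluster has the form $H_i=\{t+\ell_i(y)>0\}$, where $\ell_i$ is affine and

$$|\nabla\ell_i|=T_k\tan\theta_{ik}\le2,\qquad\ell_i(0)=T_k(\tau_k-\tau_i/\cos\theta_{ik})\le0.$$

Let $g=\max_i\ell_i$ over the cluster. Since $\ell_k=0$, we have $0\le g(y)\le2|y|$. Some member is violated exactly when $\delta:=t+g(y)>0$.

Draw $Z\in\mathbb R^n$ with density proportional to $e^{-|z|}$, and let $Y$ minimize $g(\cdot)+|\cdot-Z|^2/2$. Then $v'=Z-Y$ is a subgradient of $g$ at $Y$. By Carathéodory's theorem, the affine function $g(Y)+v'^\top(\cdot-Y)$ is a convex combination of at most three of the $\ell_i$. Let $I(Z)$ be the first such index set in a fixed order, and put

$$\xi_i=\mathbb P(i\in I(Z))+1/J.$$

These numbers sum to at most $4$ over the cluster. Since $\Pi_i\le\Pi_k$ within the cluster, (10) gives $\mathbb E[S]\le C\Pi$.

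**Step 3: a lower bound on $S$.** Fix $(y,t)$ with $\delta>0$. Take a subgradient $v$ of $g$ at $y$ and put $z=y+v$. Then

$$g(y)-g(Y)-v'^\top(y-Y)\le(v-v')^\top(y-Y)\le|z-Z|^2/4.$$

If $|z-Z|^2\le\min(\delta,1)$, it follows that some $i\in I(Z)$ has $\ell_i(y)>g(y)-\delta=-t$. That constraint is violated. Since $|z|\le|y|+2$,

$$S\ge\max\big\{1/J,\ c\,e^{-|y|}\min(\delta,1)^{n/2}\big\}.$$

Given $y$, the density of $t$ on $[-2|y|,\infty)$ is at most $\Pi_ke^{2|y|}$, and so is the probability of that interval. Both bounds follow from $h(\tau_k)\le T_k$. Therefore

$$\mathbb E\big[1_{\{\delta>0\}}/S\big]\le C\,\Pi_k\,\mathbb E\big[e^{3|y|}\big]\Big(1+\int_0^1\min(J,\delta^{-n/2})\,d\delta\Big).$$

The integral is at most $2$ for $n=1$ and equals $1+\log J$ for $n=2$. Sum over the centers and use (9) and (10). ∎

## IV. Worst-Case Study

### A. A Certificate for All Weights

We use the standard lifting of a Voronoi diagram to a paraboloid [17]. For $a\in\mathbb R^n$, let

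$$K_a=\{(y,u)\in\mathbb R^n\times\mathbb R:\ u>|y-a|^2\}.$$

Let $\nu$ be the measure with density $(4n)^{-1}\varphi_n(y)\,e^{(|y|^2-u)/(4n)}$.

**Lemma 4.** *Let $\mathcal A$ be a finite subset of the ball $\{|a|\le2\sqrt n\}$. Let $f\ge0$ be bounded, vanish outside $\bigcup_{a\in\mathcal A}K_a$, and have $\int f\,d\nu>0$. Then there are systems of $|\mathcal A|$ half-spaces in $\mathbb R^{n+1}$, with arbitrarily small $\Pi$, such that*

$$\rho\ge c\,\frac{\big(\int f\,d\nu\big)^2}{\max_{a\in\mathcal A}\int_{K_a}f^2\,d\nu}.$$

*Proof.* Write $p=(y,\tau+t/\tau)$ and $u=4nt+|y|^2$. In these coordinates, $K_a$ is the half-space $H_a=\{4nt+2a^\top y>|a|^2\}$.

For any weights, Cauchy–Schwarz gives $(\mathbb Ef)^2\le\mathbb E[1_H/q_x]\,\mathbb E[f^2q_x]$. The last factor is an average of the numbers $\mathbb E[f^2\mid H_a]$. Hence

$$\rho\ge\frac{(\mathbb Ef)^2}{\Pi^2}\,\min_a\frac{\Pi_a}{\mathbb E[f^21_{H_a}]}.$$

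The right side is unchanged when the Gaussian measure is multiplied by a constant. After multiplication by $\tau/\phi(\tau)$, that measure is $\varphi_n(y)e^{-t-t^2/(2\tau^2)}\,dy\,dt$, which increases to $\nu$ as $\tau\to\infty$. Finally,

$$\nu(K_a)=\mathbb Ee^{(2a^\top y-|a|^2)/(4n)}\ge e^{-1},\qquad\nu\Big(\bigcup_aK_a\Big)\le\mathbb Ee^{|y|^2/(4n)}\le\sqrt2.$$

The claim follows for all large $\tau$, and $\Pi\to0$ as $\tau\to\infty$. ∎

### B. Extremal Polytopes

**Theorem 4.** *Formula (1) holds for all $J\ge2$ and $d\ge1$. Its order is attained by systems with arbitrarily small failure probability.*

*Proof.* The upper bounds are Theorems 2 and 3. Since $\rho\ge1$, the lower bounds are trivial when $d\le2$ or $J<216$.

**a) Lattice polytope, $d=3$.** Let $m=\lfloor\sqrt J\rfloor$. Divide $[0,1]^2$ into $m^2$ equal squares, and let $\mathcal A$ consist of their centers. Put $f(y,u)=1/u$ on $[0,1]^2\times[m^{-2},1]$, and $f=0$ elsewhere.

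The sets $K_a$ cover this box, and the density of $\nu$ on it lies between two positive constants. The section of $K_a$ at height $u$ has area $\pi u$. Thus

$$\int f\,d\nu\ge c\log m,\qquad\int_{K_a}f^2\,d\nu\le C\int_{m^{-2}}^1\frac{du}u\le C\log m.$$

Lemma 4 gives $\rho\ge c\log J$.

**b) Random polytope, $d\ge4$ and $J\ge6^n$.** Put $m=\lfloor J^{1/n}\rfloor$ and $Q=\lfloor J/m\rfloor$. Then $Q\ge6^{n-1}\ge3^n$ and $(4Q)^{1/(n-1)}\le6m$. We will place $m$ points on each of $Q$ rays.

Let $\sigma$ be the uniform probability on the unit sphere of $\mathbb R^n$. Define $z_0>z_1>z_2$ by

$$\sigma\{e:\ e^\top e'\ge z_j\}=2^j/(8Q),\qquad j=0,1,2,$$

where $e'$ is any unit vector. The sphere has a $1$-net with at most $3^n$ points, so $z_2\ge1/2$.

As a function of $s=\sqrt{1-z^2}$, the measure of a cap is proportional to $\int_0^sv^{n-2}(1-v^2)^{-1/2}dv$. The derivative of its logarithm with respect to $\log s$ is at least $n-1$. It is at most $2(n-1)$ when $z\ge1/2$. With $s_j=\sqrt{1-z_j^2}$, we obtain

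$$s_1\ge(4Q)^{-1/(n-1)}\ge\frac1{6m},\qquad\frac{s_1}{s_0}\le2^{1/(n-1)},\qquad\frac{s_2}{s_1}\ge2^{1/(2n-2)}.$$

Consequently,

$$z_0-z_1\le2/n,\qquad z_1-z_2\ge c/(nm^2).\tag{11}$$

For unit vectors $e_1,\dots,e_Q$, define disjoint subsets of the sphere by

$$E_l=\{e:\ z_1\le e^\top e_l\le z_0,\ \ e^\top e_j<z_2\text{ for all }j\ne l\}.$$

Always $\sigma(E_l)\le1/(8Q)$. If the vectors are independent and uniform, the mean of $\sigma(E_l)$ is at least $1/(16Q)$. Fix a choice with $\sum_l\sigma(E_l)\ge1/16$.

Let $r_k=z_1\sqrt n+k/m$ for $1\le k\le m$, so that $\sqrt n/2\le r_k\le2\sqrt n$. Take $\mathcal A=\{r_ke_l\}$, which has at most $J$ points, and put

$$B_{kl}=\{y:\ y/|y|\in E_l,\ \ |y^\top e_l-r_k|\le1/(4m)\}.$$

Along each direction in $E_l$, this set is an interval of length between $1/(2m)$ and $1/m$. By (11), its points satisfy $|y|\ge\sqrt n/2$ and $\big||y|-\sqrt n\big|\le3$. On that range, Stirling's formula bounds the $\chi_n$ density above and below by positive absolute constants. So $\int_{B_{kl}}\varphi_n\asymp\sigma(E_l)/m$.

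Let $y\in B_{kl}$. For $k'\ne k$,

$$|y-r_{k'}e_l|^2-|y-r_ke_l|^2\ge1/(2m^2).$$

For $l'\ne l$ and every $k'$, (11) gives

$$|y-r_{k'}e_{l'}|^2-|y-r_{k'}e_l|^2\ge2r_{k'}|y|(z_1-z_2)\ge c/m^2.$$

Hence, for a small absolute constant $c_*>0$, the set

$$U_{kl}=\{(y,u):\ y\in B_{kl},\ \ 0<u-|y-r_ke_l|^2<c_*/m^2\}$$

lies in $K_{r_ke_l}$ and meets no other $K_a$. The exponent $(|y|^2-u)/(4n)$ is bounded in absolute value by $C$ on this set, so

$$\nu(U_{kl})\asymp\sigma(E_l)/(nm^3).$$

Let $f$ be the indicator of $\bigcup_{k,l}U_{kl}$. Then

$$\int f\,d\nu\ge\frac c{nm^2},\qquad\max_a\int_{K_a}f^2\,d\nu\le\frac C{Qnm^3}.$$

Lemma 4 gives $\rho\ge cQ/(nm)\ge cJ^{1-2/n}/n$. This is the order in (1), since $\log J\ge n$.

**c) High dimension, $216\le J<6^n$.** Apply case b) with $n'=\lfloor\log_6J\rfloor\geq 3$ in place of $n$, and leave the other coordinates unused. Since $J^{2/n'}\le C$, we get $\rho\ge cJ/\log J$. This suffices because $\min(d,\log J)\ge c\log J$. ∎

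Theorem 1 is therefore sharp as well. A bound of smaller order there would lower the order in Theorem 2.

### C. Comparison on Test Cases

**a) Arbitrary events.** Take $J$ events with a common core of probability $\Pi/2$ and disjoint private parts of probability $\Pi/(2J)$ each. For every $x$,

$$V(x)+\Pi^2\ge\sum_i\Pi_i\beta_i/x_i\ge J\Pi^2/4.$$

So optimizing the weights does not improve the order in [3] for general events.

**b) Degenerate polytope.** Take two disjoint half-planes of equal probability and repeat one of them $J-1$ times. This is the limiting form of a test case in [7]. By (9), ALOE has relative second moment $J^2/(4(J-1))$. In contrast, optimal weights give a bounded value for every planar system. Both synthetic tests in [7] are planar, and Theorem 4 shows that no such bound holds in any higher dimension.

**c) Power grid cases.** Every system of half-spaces occurs in the DC model with correlated injections. Take a star network with the slack bus at its center. Give leaf $i$ the injection $p^\top\omega_i$ and the upper limit $\tau_i$, and leave all other limits infinite.

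Now let any rule choose positive weights $x^k$ from the earlier samples, as mirror descent does. The average $\hat\Pi=N^{-1}\sum_k1/q_{x^k}(p^k)$ has martingale errors, so

$$\mathbb V(\hat\Pi)=N^{-2}\sum_{k\le N}\mathbb E\,V(x^k)\ge V^*/N.$$

For large $J$ and $d\ge\log J$, there are thus grids on which every such rule needs $N\ge cJ/(\varepsilon^2\log J)$ samples to reach relative root mean squared error $\varepsilon$.

## V. Conclusion

We determined the worst-case variance of the optimally weighted conditional mixture, up to absolute constants, for every number of constraints and every dimension. Tuning the weights removes the dependence on $J$ in the plane and leaves a logarithm in dimension three. From dimension four on, a power of $J$ remains, rising to $J/\log J$. The lower bounds concern the variance of this family of estimators. They do not apply to methods that change the components or the estimator, such as the lowered thresholds of [5] or the self-adjusting algorithm of [4].

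## References

[1] T. Nesti, A. Zocca, and B. Zwart, "Line failure probability bounds for power grids," arXiv:1611.02338, 2016.

[2] D. Ahn and K.-K. Kim, "Efficient simulation for expectations over the union of half-spaces," *ACM Trans. Model. Comput. Simul.*, vol. 28, 2018.

[3] A. B. Owen, Y. Maximov, and M. Chertkov, "Importance sampling the union of rare events with an application to power systems analysis," *Electron. J. Stat.*, vol. 13, pp. 231–254, 2019.

[4] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, vol. 10, 1989.

[5] R. J. Adler, J. H. Blanchet, and J. Liu, "Efficient Monte Carlo for high excursions of Gaussian random fields," *Ann. Appl. Probab.*, vol. 22, 2012.

[6] H. Y. He and A. B. Owen, "Optimal mixture weights in multiple importance sampling," arXiv:1411.3954, 2014.

[7] A. Lukashevich and Y. Maximov, "Power grid reliability estimation via adaptive importance sampling," arXiv:2105.08753, 2021.

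[8] S. Reisner, C. Schütt, and E. Werner, "Dropping a vertex or a facet from a convex polytope," *Forum Math.*, vol. 13, 2001.

[9] A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio, "Sparsifying suprema of Gaussian processes," arXiv:2411.14664, 2024.

[10] S. Nadimpalli, "Optimal sparsification of Gaussian processes," arXiv:2606.19763, 2026.

[11] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[12] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[13] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

[14] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[15] H. Federer and W. H. Fleming, "Normal and integral currents," *Ann. of Math.*, vol. 72, 1960.

[16] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1807, 2003.

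[17] H. Edelsbrunner and R. Seidel, "Voronoi diagrams and arrangements," *Discrete Comput. Geom.*, vol. 1, 1986.
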